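\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib}
\usepackage{amsthm,amsmath,amssymb,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sign}{sign}

\title{Tight Query Bounds for $\ell_\infty$ Adversarial Targeting\\ under Mesoscopic Almost Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

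\begin{document}
\maketitle

\begin{abstract}
The MALT attack chooses its target classes from one gradient per class, on the grounds that the gradient changes by a small relative amount $\kappa$ over the attack ball. We determine how far this choice can be improved for $\ell_\infty$ attacks, in the worst case and in high dimension. For smooth networks whose gradients have few small coordinates throughout the ball, $q$ gradients per class estimate the best attainable normalized margin to within $O(\kappa^{2-3^{1-q}})$. We prove that the exponents $1,\frac53,\frac{17}{9},\dots$ are \emph{all optimal}. On explicit two-layer networks with a smaller margin gap, every method with $q$ adaptive rounds is essentially guessing, even with exponentially many queries for derivatives of all orders. For gaps between consecutive thresholds, we find the exact trade-off between the number of queries and the number of targets. The limit $\kappa^2$ is a barrier: passing it takes exponentially many queries, and is NP-hard given the weights. Under three weaker assumptions we prove sharp barriers at $\kappa$, $\kappa^{4/3}$ and $\kappa^{5/3}$.
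\end{abstract}

\section{Introduction}

Standard evaluations of adversarial robustness run a targeted attack against a few classes, since attacking all of them is too expensive (\citet{gowal,croce}). An adversarial example can therefore be missed because its class was never tried. The usual choice of targets is the classes with the highest logits.

\citet{malt} proposed MALT, which ranks each class by its logit gap divided by the norm of the gradient of that gap. They justify this by \emph{mesoscopic almost linearity}: the gradient changes little between an image and its adversarial examples. They measure this property in two ways, by the total relative change $\alpha$ of the gradient and by its change $\alpha_{\rm part}$ over a short step. They close by asking whether there is a better targeting method, for instance one that uses a second-order approximation.

In this paper we determine the best targeting guarantee that almost linearity can give, in the $\ell_\infty$ threat model in which MALT was evaluated. Let $\kappa$ bound the rate at which the gradient changes, relative to its norm and to the radius of the ball. Call a gradient \emph{spread} if, like a Gaussian vector, it has few coordinates near zero. Suppose that one of $k$ candidate classes can be attacked with normalized margin $\gamma$ to spare, and all the others miss by at least $\gamma$. How small a gap $\gamma$ can a targeting method resolve?

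Assume that the gradients are spread throughout the ball and that the dimension is large. We show that with $q$ adaptive rounds of queries the answer is, up to constants independent of $q$,
\[
\gamma\asymp\kappa^{e_q},\qquad e_q:=2-3^{1-q}.
\]
The upper bound is an iterated form of MALT. Our main result is the lower bound, which holds for two-layer networks and allows randomized methods with exponentially many queries. Any method that only looks at derivatives at the image has $q=1$. Hence the Hessian at the image, and even the whole Taylor series, cannot improve on the order $\kappa$, while a second gradient taken at the right point gives $\kappa^{5/3}$. Moreover, every improvement must be paid for separately for each class. For gaps between the thresholds of $q$ and $q+1$ rounds, the best success probability with $T$ queries and $a$ targets tends to exactly $\min\{1,(a+\lfloor (T-1)/q\rfloor)/k\}$.

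We also find where improvement stops, for four versions of almost linearity (Table~\ref{tab}). In particular, bounds on $\alpha$ and on $\alpha_{\rm part}$ have different power. Our hard networks are constructed rather than trained. They show what can be deduced from almost linearity, and a particular trained network may be easier.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
&Assumption (Section~\ref{sec:setting}) & Gap & Cost per class that attains it\\
\midrule
(a)& $\kappa$-smooth (a bound on $\alpha_{\rm part}$) & $\kappa$ & one gradient\\
(b)& $\kappa$-linear (a bound on $\alpha$), spread at the image & $\kappa^{4/3}$ & one gradient, one more forward pass\\
(c)& $\kappa$-smooth, spread at the image & $\kappa^{5/3}$ & two gradients\\
(d)& $\kappa$-smooth, spread throughout the ball & $\kappa^{2}$ & $\log_3\ln(1/\kappa)+O(1)$ gradients\\
\bottomrule
\end{tabular}
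\caption{The order of the smallest gap that can be resolved in the worst case, as $\kappa\to0$, with a number of queries subexponential in the dimension.}
\label{tab}
\end{table}

\section{Related Works}

\textbf{Targeting methods \quad} DeepFool (\citet{deepfool}) picks a class at each step by linearization, and MALT does so once. \citet{gowal} proved that one attack per class is optimal when the network is exactly linear on the ball. \citet{qin} bound the adversarial loss by its linear prediction plus a measure of non-linearity, which in our terms is the error bound $\kappa$. \citet{ots} select the target of a black-box attack from its early trajectory. We know of no earlier lower bound for targeting under almost linearity.

\textbf{Theory of adversarial attacks \quad} Mesoscopic almost linearity was proved for random two-layer networks by \citet{bubeck}. Networks trained on a subspace were studied by \citet{subspace}. \citet{gluch} bound the query complexity of attacks through the entropy of decision boundaries. Verifying networks is NP-hard (\citet{katz}), and \citet{awasthi} connect $\ell_\infty$ attacks to polynomial optimization over the cube. Our results locate the accuracy at which hardness begins, as a function of the non-linearity.

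\textbf{Optimization \quad} Our iteration is the method of \citet{fw} with unit steps, and its rates under growth conditions go back to \citet{dunn}. The spread condition has the form of the margin condition in classification, and the way we count sign changes follows the comparison inequalities of \citet{at}. Hiding a chain of directions that can only be found one at a time is a standard lower bound technique (\citet{nemirovski,carmon}). What is new here is a chain on shrinking sets of pixels that matches the upper bound at every length. Exponents that converge geometrically in the number of rounds also occur in batched bandits (\citet{perchet}).

\section{Iterated MALT}\label{sec:method}

\subsection{Setting -- Targeting in an almost linear network}\label{sec:setting}

\textbf{Margins.} A network has logits $N_0,\dots,N_k:\reals^d\to\reals$ and predicts class $0$ at $\bx_0$. The attack budget is $\epsilon$ in $\ell_\infty$. Let $f_i=N_i-N_0$, assume $\nabla f_i(\bx_0)\ne0$, and let $Q=[-1,1]^d$. The \emph{margin function} of class $i\in[k]$ and its best value are
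\[
F_i(\bv)=\frac{f_i(\bx_0+\epsilon\bv)}{\epsilon\sqrt d\,\norm{\nabla f_i(\bx_0)}_2},\qquad \mu_i=\max_{\bv\in Q}F_i(\bv).
\]
Class $i$ can overtake class $0$ within the budget if and only if $\mu_i>0$.

We write $\Pr_l$ and $\E_l$ for a uniformly random coordinate $l\in[d]$. We use the averaged inner product $\inner{\bv,\bv'}=\E_l[v_lv'_l]$, its norm $\norm{\cdot}$, and the corresponding gradient $DF=d\cdot\nabla F$. Thus $\norm{\bv}\le1$ on $Q$ and $\norm{DF_i(0)}=1$. Norms with a subscript are the usual ones. We set $\sign(0)=1$.

\textbf{Almost linearity.} Let $\kappa\in(0,1]$ and $K\ge1$. A continuously differentiable $F$ is
\begin{itemize}
\item \emph{$\kappa$-linear} if $\norm{DF(\bv)-DF(0)}\le\kappa$ for all $\bv\in Q$;
\item \emph{$\kappa$-smooth} if $\norm{DF(\bv)-DF(\bv')}\le\kappa\norm{\bv-\bv'}$ for all $\bv,\bv'\in Q$;
\item \emph{$K$-spread at $\bv$} if $\Pr_l[|DF(\bv)_l|\le\tau]\le K\tau$ for all $\tau\ge\kappa$.
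\end{itemize}
The first condition says that the measure $\alpha$ of \citet{malt} is at most $\kappa$. The second implies the first, and is the scale-free form of a bound on $\alpha_{\rm part}$. With their $100$ steps it gives $\alpha_{\rm part}\le\kappa/100$.

\textbf{Targeting.} A network has \emph{gap $\gamma>0$} if $\mu_J\ge\gamma$ for one class $J$ and $\mu_i\le-\gamma$ for all other $i\in[k]$. A targeting method makes $T\ge1$ queries, outputs a list of $a$ classes, and \emph{succeeds} if the list contains $J$. A query is a point $\bx_0+\epsilon\bv$ with $\norm{\bv}_\infty\le1.01$. It returns all logits and all their existing derivatives at that point, so it is at least as informative as a forward or backward pass. A \emph{round} is a batch of queries chosen together.

\subsection{Targeting method}

Algorithm~\ref{alg} moves to the best vertex for the current linear approximation and linearizes again. The score is the maximum of the last approximation.

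\begin{algorithm}[h]
\caption{Iterated MALT score of one class}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} margin function $F$, number of gradients $q$. Set $\bv^0=0$.
\FOR{$j=1,\dots,q$}
\STATE $\bv^j=\sign DF(\bv^{j-1})$
\ENDFOR
\STATE return $S_q=F(\bv^{q-1})+\inner{DF(\bv^{q-1}),\bv^q-\bv^{q-1}}$
\end{algorithmic}
\end{algorithm}

For $q=1$ the score of class $i$ is
\[
S_1=\frac1{\epsilon\sqrt d}\cdot\frac{f_i(\bx_0)}{\norm{\nabla f_i(\bx_0)}_2}+\frac{\norm{\nabla f_i(\bx_0)}_1}{\sqrt d\,\norm{\nabla f_i(\bx_0)}_2}.
\]
The first term is MALT's score, rescaled. So $S_1$ gives MALT's ranking whenever the ratio of the two gradient norms is the same for all classes.

\begin{theorem}\label{thm:upper}
Let $F$ be a margin function with maximum $\mu$ on $Q$.
\begin{enumerate}
\item If $F$ is $\kappa$-linear, then $|S_1-\mu|\le\kappa$. If it is also $K$-spread at $0$, then $|F(\bv^1)-\mu|\le3K\kappa^{4/3}$.
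\item If $F$ is $\kappa$-smooth and $K$-spread at $\bv^0,\dots,\bv^{q-1}$, then $|S_q-\mu|\le40K\kappa^{e_q}$. For $q=2$ it suffices that $F$ is $\kappa$-smooth and $K$-spread at $0$.
\end{enumerate}
\end{theorem}

The proofs for this section are in Appendix~\ref{app:upper}. If the gap exceeds the error bound, class $J$ is the only class with a positive score. The spread condition is needed only for gradients that the algorithm computes, so it can be checked at run time. It also holds in the multi-class version of the model of \citet{malt}, at proportional width.

\begin{proposition}\label{prop:trained}
Let $N_i(\bx)=\sum_{r=1}^m u_{ir}\sigma(\bw_r^\top\bx)$ on $\reals^n$, where $\sigma'$ is $L$-Lipschitz and $\sigma'\ge\beta>0$. Draw $\bw_r\sim\mathcal N(0,I/n)$ and uniform $u_{ir}\in\{\pm1/\sqrt m\}$ independently. Train only the $\bw_r$, by gradient descent on a loss of the logits, using fixed data in a coordinate subspace $P$. Fix $\bx_0\in P$, and attack the $d$ coordinates of $P^\perp$. Suppose that $n=O(d)$ and $m=\Theta(d)$, and that $k,q,\epsilon,\sigma$ are fixed.

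There is a constant $C$, depending only on the implicit constants, such that the following holds if $\kappa:=CL\epsilon/\beta\le1/4$. With probability tending to one as $d\to\infty$, every $F_i$ is $\kappa$-smooth and $2^q$-spread at its iterates $\bv^0,\dots,\bv^{q-1}$.
\end{proposition}

\subsection{Complexity analysis}

Scoring $k$ classes takes $q$ rounds and $1+(q-1)k$ query points, with one forward pass per point and $qk$ backward passes in total. \citet{malt} score $100$ candidates and count $1900$ passes for their whole attack. Taking $q=2$ adds $200$ passes to this count.

\section{Limits of Targeting in Almost Linear Networks}\label{sec:lower}

We now show that each exponent in Theorem~\ref{thm:upper} is optimal. All the proofs are in Appendix~\ref{app:lower}. Throughout, $c>0$ is a sufficiently small universal constant.

\textbf{Model.} Fix a function $\psi$ that vanishes on $(-\infty,0]$, such that $\psi''$ is a $C^\infty$ probability density supported in $[0,1]$, symmetric about $1/2$ and bounded by $2$. Then $\psi$ is convex, $0\le\psi'\le1$, and $\psi(z)=z-\frac12$ for $z\ge1$. Our two-layer networks have hidden biases and use the smoothed Leaky ReLU $\sigma(z)=\beta z+(1-\beta)\psi(z)$, for any fixed rational $\beta\in(0,1)$.

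\subsection{The price of each improvement}

\begin{theorem}\label{thm:main}
Let $\kappa\in(0,1]$, $q,k\ge1$, $d\ge2^q/(c\kappa)$ and $0<\gamma\le c\kappa^{e_q}$. There is a distribution over two-layer networks of width at most $k(q+2)$ and gap $\gamma$, whose margin functions are $\kappa$-smooth and $1$-spread at every point of $Q$, with the following properties. Let $\eta=2k^2qT\exp(-c2^{-q}\kappa d)$. Every randomized method with $T$ queries and $a$ targets succeeds with probability at most
\begin{enumerate}
\item $a/k+\eta$, if it uses at most $q$ rounds;
\item $\big(a+\lfloor(T-1)/q\rfloor\big)/k+\eta$, with any number of rounds.
\end{enumerate}
\end{theorem}

The bound $a/k$ is what a random list achieves. The case $q=1$ covers logit ranking, MALT, and every score built from higher derivatives at $\bx_0$.

The idea is to give each class a cascade of neurons. Neuron $j$ turns on only when the perturbation matches a hidden sign pattern on a fraction $p_{j-1}$ of the pixels. Its gradient then reveals the next pattern, on a fraction $p_j$. Smoothness limits the reward for following the new pattern to about $\kappa\sqrt{p_{j-1}p_j}$. Following it means moving against the original gradient, which costs about $p_j^2$ because that gradient is spread. Balancing reward and cost gives $p_j^3\approx\kappa^2p_{j-1}$, that is, $p_j\approx\kappa^{1-3^{-j}}$. Only class $J$ has a $q$-th neuron, and it is worth about $\kappa p_{q-1}\approx\kappa^{e_q}$. A gate in every neuron prevents one query from advancing two cascades.

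Together with Theorem~\ref{thm:upper}, this gives the exact trade-off between queries and targets.

\begin{corollary}\label{cor}
Fix $K,\kappa,q,k,a,T$ and a gap with $40K\kappa^{e_{q+1}}<\gamma\le c\kappa^{e_q}$. Such gaps exist once $\kappa$ is small enough in terms of $K$ and $q$. Consider all networks with gap $\gamma$ whose margin functions are $\kappa$-smooth and $K$-spread throughout $Q$. As $d\to\infty$, the best worst-case success probability of a randomized method tends to
\[
\min\left\{1,\ \frac{a+\lfloor(T-1)/q\rfloor}{k}\right\}.
\]
\end{corollary}

Since $\kappa^{e_q}=\kappa^2\exp(3^{1-q}\ln(1/\kappa))$, the two theorems also settle the number of rounds needed for the gap $120K\kappa^2$ on this class. For fixed $K$, large $d$ and subexponentially many queries, it is $\log_3\ln(1/\kappa)\pm O(1)$ as $\kappa\to0$.

\subsection{Where improvement stops}

\begin{theorem}\label{thm:barrier}
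Take any row of Table~\ref{tab}, with $K=1$, and let $e\in\{1,\frac43,\frac53,2\}$ be its exponent. Let $\kappa\in(0,1]$.
\begin{enumerate}
\item For $d\ge1/(c\kappa)$, there is a distribution over two-layer networks with gap $c\kappa^e$, satisfying the assumption of that row, on which every randomized method succeeds with probability at most $a/k+T\exp(-c\kappa d)$.
\item Fix a rational $\kappa$. Given the weights of a two-layer network with $k=1$ that satisfies the assumption, it is NP-hard to distinguish $\mu_1\ge c\kappa^e$ from $\mu_1\le-c\kappa^e$. In row (d), this also holds when the margin is an explicitly given quadratic polynomial.
\end{enumerate}
\end{theorem}

By the last statement, even an \emph{exact} second-order model does not pass $\kappa^2$ in polynomial time, unless $\mathrm P=\mathrm{NP}$. In practice such a model is accessed through Hessian-vector products, and for a quadratic these are differences of gradients. For deterministic scores of a single class, exactness does not improve the finite-$q$ exponents either.

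\begin{theorem}\label{thm:quad}
Let $q\ge1$, $0<\kappa\le2^{-3^q}$, and let $d$ be large enough in terms of $q$ and $\kappa$. Consider a deterministic algorithm that estimates $\max_QF$ from $q$ adaptive queries, anywhere in $\reals^d$, for the value and gradient of $F$. It errs by at least $c\kappa^{e_q}$ on some quadratic margin function that is $\kappa$-smooth and $2$-spread throughout $Q$.
\end{theorem}

\begin{remark}[Assumptions in the lower bounds]
In Theorem~\ref{thm:main} and Theorem~\ref{thm:barrier}(1), queries may be allowed anywhere in $\reals^d$ at the cost of one more hidden layer (Lemma~\ref{lem:real}). Both results use the fact that $\sigma$ is exactly linear on half-lines, whereas the results for quadratics do not. Our constant $c$ is very small, so the theorems determine exponents and make no numerical prediction for current benchmarks.
\end{remark}

\section{Conclusions}

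We determined the worst-case accuracy of $\ell_\infty$ targeting under almost linearity. For smooth margins with spread gradients in high dimension, a MALT-type score is optimal among one-round methods, each further round divides the distance of the exponent from $2$ by three, and $2$ cannot be passed efficiently.

Several questions remain. We ran no experiments, and it would be useful to test $S_2$ on robust models and to measure how spread their gradients are. The barrier $\kappa^2$ depends on the geometry: for $\ell_2$ attacks, $q$ gradients give error $O_q(\kappa^{2q-1})$ (Remark~\ref{rem:l2}), and we leave open the exponents for the norms in between. Finally, trained networks may have more structure than almost linearity, and their average-case exponents may be better.

\appendix
\section{Proofs from Section~\ref{sec:method}}\label{app:upper}

In both appendices, $\rho_j=\kappa^{1-3^{-j}}$. Thus
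\[
1=\rho_0\ge\rho_1\ge\dots\ge\kappa,\qquad\rho_j^3=\kappa^2\rho_{j-1},\qquad\kappa\rho_{q-1}=\kappa^{e_q}.
\]

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the identity $\inner{\bg,\sign\bg-\bv}=\E_l[|g_l|\,|\sign g_l-v_l|]$, valid for all $\bg$ and all $\bv\in Q$.

\textbf{Part 1.} Let $\bg=DF(0)$. The function $F(\bv)-\inner{\bg,\bv}$ is $\kappa$-Lipschitz on $Q$, which gives $|S_1-\mu|\le\kappa$. For $\bv\in Q$, put $\Delta_l=|v^1_l-v_l|\in[0,2]$ and $\tau=\kappa^{2/3}$. If $F$ is $K$-spread at $0$, then
\[
\inner{\bg,\bv^1-\bv}\ge\tau(\E_l\Delta_l-2K\tau)\ge\tfrac\tau2\norm\Delta^2-2K\tau^2.
\]
Hence $F(\bv)-F(\bv^1)\le\kappa\norm\Delta-\frac\tau2\norm\Delta^2+2K\tau^2\le\frac{\kappa^2}{2\tau}+2K\tau^2\le3K\kappa^{4/3}$.

\textbf{Part 2.} Let $\bg^j=DF(\bv^j)$ and $R_j=\norm{\bv^j-\bv^{j-1}}$. Smoothness gives $\mu\ge F(\bv^q)\ge S_q-\kappa R_q^2/2$. For $\bv\in Q$ and $\Delta_l=|v^q_l-v_l|$, it also gives
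\[
F(\bv)\le S_q-\inner{\bg^{q-1},\bv^q-\bv}+\tfrac\kappa2\norm{\bv-\bv^{q-1}}^2\le S_q+\kappa R_q^2+\E_l\big[\kappa\Delta_l^2-|g^{q-1}_l|\Delta_l\big].
\]
The expression in brackets is at most $4\kappa$, and it is nonpositive when $|g_l^{q-1}|>2\kappa$. Therefore
\begin{equation}\label{eq:cert}
|S_q-\mu|\le\kappa R_q^2+4\kappa\Pr\nolimits_l[|g_l^{q-1}|\le2\kappa].
\end{equation}
We claim that $R_{j+1}^2\le24K\rho_j$ for $0\le j<q$. For $j=0$ this holds because $R_1=1$. For $j\ge1$, if $v_l^{j+1}\ne v_l^j$ then $|g_l^{j-1}|\le|g_l^j-g_l^{j-1}|$. So either $|g_l^{j-1}|\le4\rho_j$ or $|g_l^j-g_l^{j-1}|>4\rho_j$. By spread at $\bv^{j-1}$, Markov's inequality and induction,
\[
R_{j+1}^2=4\Pr\nolimits_l[v_l^{j+1}\ne v_l^j]\le16K\rho_j+\frac{4\kappa^2R_j^2}{16\rho_j^2}\le16K\rho_j+6K\rho_j,
\]
which proves the claim. With spread at $\bv^{q-1}$, the bound \eqref{eq:cert} is at most $24K\kappa\rho_{q-1}+8K\kappa^2\le32K\kappa^{e_q}$.

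For $q=2$, the claim used spread only at $0$. Also,
\[
\Pr\nolimits_l[|g^1_l|\le2\kappa]\le\Pr\nolimits_l[|g_l^0|\le3\rho_1]+\Pr\nolimits_l[|g_l^1-g_l^0|>\rho_1]\le3K\rho_1+\kappa^2/\rho_1^2\le4K\rho_1.
\]
So \eqref{eq:cert} is at most $40K\kappa\rho_1$. \qed

\begin{remark}\label{rem:l2}
Replace $Q$ by the ball $\{\norm\bv\le1\}$ and $\sign\bg$ by $\bg/\norm\bg$, and let $F$ be $\kappa$-smooth there with $\kappa\le1/3$. Every gradient has norm at least $2/3\ge2\kappa$, so $\inner{\bg^{q-1},\bv^q-\bv}\ge\kappa\norm{\bv^q-\bv}^2$. The last term of \eqref{eq:cert} then disappears. Moreover $R_{j+1}\le2\norm{\bg^j-\bg^{j-1}}/\norm{\bg^j}\le3\kappa R_j$. Thus $|S_q-\mu|\le\kappa(3\kappa)^{2q-2}$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:trained}}

By a union bound it suffices to treat a fixed pair of classes, which we call $i$ and $0$. Let $Z/\sqrt n\in\reals^{m\times d}$ hold the $P^\perp$-components of the weights. As observed by \citet{subspace}, training does not change these components, and they do not affect the training of the others. So $Z$ is a standard Gaussian matrix, independent of the $u$'s and of the trained values $b_r=\bw_r^\top\bx_0$. We condition on the latter two. Define $\phi(\bv)\in\reals^m$ by
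\[
\phi(\bv)_r=(u_{ir}-u_{0r})\,\sigma'\big(b_r+\epsilon(Z\bv)_r/\sqrt n\big),\qquad\text{so that}\qquad DF(\bv)=\frac{\sqrt d\,Z^\top\phi(\bv)}{\norm{Z^\top\phi(0)}_2}.
\]
With probability $1-o(1)$, at least $m/4$ indices have $u_{ir}\ne u_{0r}$, and then $\norm{\phi(0)}_2\ge\beta$. Also with probability $1-o(1)$, we have $\norm Z_{\rm op}=O(\sqrt d)$ and $\norm{Z^\top\phi(0)}_2=(1+o(1))\sqrt d\,\norm{\phi(0)}_2$. On these events,
\[
\norm{\phi(\bv)-\phi(\bv')}_2\le\frac{2L\epsilon\norm Z_{\rm op}\sqrt d}{\sqrt{mn}}\norm{\bv-\bv'}=O(L\epsilon/\beta)\norm{\phi(0)}_2\norm{\bv-\bv'}.
\]
For $C$ large enough, it follows that $F$ is $\kappa$-smooth and that $\norm{\phi(\bv)}_2\ge\frac34\norm{\phi(0)}_2$ on $Q$.

For spread we use Gaussian conditioning, which \citet{mw} introduced to the study of attacks. Choose orthonormal vectors $\be_0,\be_1,\dots\in\reals^m$ successively, with $\phi(\bv^j)\in\mathrm{span}(\be_0,\dots,\be_j)$. Reveal $Z^\top\be_0,Z\bv^1,Z^\top\be_1,Z\bv^2,\dots$ in this order. Each vector that we multiply is determined by the earlier products. Let $V_j=\mathrm{span}(\bv^1,\dots,\bv^j)$. By Lemma~\ref{lem:prob}(3), given the past, the projection of $Z^\top\be_j$ on $V_j^\perp$ is a standard Gaussian there. Adding an independent standard Gaussian on $V_j$, we get i.i.d.\ vectors $\xi_j\sim\mathcal N(0,I_d)$ with $Z^\top\be_j\in\xi_j+V_j$. Hence
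\[
DF(\bv^j)\in\sum_{t\le j}\theta_t\xi_t+V_j,\qquad\norm\theta_2=\frac{\sqrt d\,\norm{\phi(\bv^j)}_2}{\norm{Z^\top\phi(0)}_2}\ge\frac12.
\]
The space $V_j$ is spanned by $j$ sign vectors, so each of its elements has at most $2^j$ distinct entries. Thus $|DF(\bv^j)_l|\le\tau$ places $(\xi_{0,l},\dots,\xi_{j,l})$ in one of $2^j$ slabs of width at most $4\tau$. Each has Gaussian measure at most $1.6\tau$. By Lemma~\ref{lem:prob}(4), the fraction of such $l$ is at most $2^j(1.6\tau+o(1))$, uniformly in $\tau$. For $j<q$ and $\tau\ge\kappa$ this is at most $2^q\tau$. \qed

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

We construct unnormalized functions $F_i$ with $F_i(0)<0$ and $\frac12\le\norm{DF_i(0)}\le1$, and set $N_0=0$ and $N_i(\bx)=F_i((\bx-\bx_0)/\epsilon)$. The margin function is then $F_i/\norm{DF_i(0)}$. This multiplies $F_i$ by a number in $[1,2]$, which preserves spread and gaps. So it suffices to make $F_i$ $(\kappa/2)$-smooth, or $(\kappa/2)$-linear in row (b). Lemma~\ref{lem:real} turns the functions built from $\psi$ into networks. For a set $B$, we write $\bv_B$ for the vector that equals $\bv$ on $B$ and is zero elsewhere.

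\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Parameters.} Let $c_0=1/2400$, $c_1=c_0/1200$ and $\pi_j=c_12^{j-q}\rho_j$. For $c\le c_1$ we have $\pi_jd\ge1$. So we can choose disjoint blocks $B_1,\dots,B_{q-1}\subset[d]$ of even sizes $p_jd$, with $\pi_j\le p_j\le2\pi_j$. The remaining block $B_0$ has size $p_0d$, where $p_0\ge1-2c_1\ge\frac12\ge\pi_0$. Put
\[
A_j=c_0\kappa p_{j-1}\quad(1\le j\le q),\qquad t_j=8c_1\rho_j,\quad\lambda_j=\sqrt{p_j/p_{j-1}}\quad(1\le j<q).
\]
These satisfy
\begin{equation}\label{eq:par}
\lambda_j\le2,\qquad\sum_{j=1}^{q-1}\frac{p_j}{t_j}\le\frac14,\qquad A_j\lambda_j=c_0\kappa\sqrt{p_{j-1}p_j}\ge72t_jp_j,\qquad A_q\ge\frac{c_0c_1}2\kappa^{e_q}.
\end{equation}
The first holds because $p_j\le2\pi_j\le4\pi_{j-1}$, the second because $p_j/t_j\le2^{j-q}/4$, and the last because $p_{q-1}\ge\pi_{q-1}$. For the third, note that
\[
t_j^2p_j\le128c_1^32^{j-q}\rho_j^3=256c_1^2\kappa^2\pi_{j-1}\le(c_0\kappa/72)^2p_{j-1}.
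\]

For $j\ge1$, split $B_j$ into $n_j=p_jd/2$ pairs. Let $\br$ vanish on $B_0$ and equal $t_jb/n_j$ on both coordinates of the $b$-th pair of $B_j$. An interval of length $2\tau$ contains $r_l$ for at most $2\tau p_jd/t_j+2$ coordinates of $B_j$. So for any real numbers $\theta_j$ and any $\tau\ge\kappa$,
\begin{equation}\label{eq:ramp}
\frac1d\sum_{j=1}^{q-1}\#\{l\in B_j:|r_l-\theta_j|\le\tau\}\le\frac\tau2+\frac{2q}d\le\tau.
\end{equation}

\textbf{The cascade.} Draw a sign vector $\bs$ as follows. On $B_0$ its entries are independent and uniform. On each pair it is $(1,-1)$ or $(-1,1)$, independently and uniformly. In particular $\inner{\br,\bs}=0$. Define
\[
y_j(\bv)=\inner{\bs_{B_j},\bv}/p_j,\qquad\delta_j=1-y_j,\qquad z_j=1-8\delta_0-8\delta_{j-1}-\lambda_j\delta_j\quad(1\le j\le q),
\]
where the last term is omitted for $j=q$. Let
\[
H_\bs(\bv)=-p_0\delta_0(\bv)+\inner{\br,\bv}+\sum_{j=1}^{q-1}A_j\big(\psi(z_j(\bv))-\tfrac12\big).
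\]
Draw independent copies $\bs^1,\dots,\bs^k$ and an independent uniform $J\in[k]$. Superscripts will indicate the class. Set
\[
F_i=H_{\bs^i}-\gamma+\one\{i=J\}\,A_q\psi(z_q^i).
\]
At $\bv=0$ every $z_j$ is negative. So $F_i(0)<0$, and $DF_i(0)=\bs^i_{B_0}+\br$ has norm in $[\frac12,1]$.

\textbf{The gap.} We have $H_\bs(\bs)=0$. For $\bv\in Q$, the quantity $\delta_j\in[0,2]$ is the average of $|v_l-s_l|$ over $B_j$. Hence $\inner{\br,\bv}=\inner{\br,\bv-\bs}\le\sum_{j\ge1}t_jp_j\delta_j$. Also $z_j\in[-35,1]$, where convexity gives $\psi(z)\le(z+35)/72$. Thus $\psi(z_j)-\frac12\le-\lambda_j\delta_j/72$, and \eqref{eq:par} yields $H_\bs\le0$ on $Q$. It follows that $\max_QF_i=-\gamma$ for $i\ne J$. On the other hand, $F_J(\bs^J)=A_q/2-\gamma\ge\gamma$ when $c\le c_0c_1/8$.

\textbf{Smoothness.} For a direction $\bh$ put $h_j=\norm{\bh_{B_j}}$ and $h_q=0$. Then $y_j(\bh)^2\le h_j^2/p_j$. Since $0\le\psi''\le2$, the second derivative of $F_i$ along $\bh$ is nonnegative and at most
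\[
6c_0\kappa\sum_{j=1}^q\Big(64\frac{p_{j-1}}{p_0}h_0^2+64h_{j-1}^2+h_j^2\Big)\le6c_0\kappa\,(128+64+1)\norm\bh^2\le\frac\kappa2\norm\bh^2.
\]

\textbf{Spread.} At every point, $DF_i=\bs^i_{B_0}+\br+\sum_{j=0}^{q-1}\theta_j\bs^i_{B_j}$ for some $\theta_j\ge0$. The entries on $B_0$ have absolute value at least $1$. The entry at $l\in B_j$, for $j\ge1$, has absolute value at least $|r_l-\theta_j|$. So \eqref{eq:ramp} gives the spread condition for $\kappa\le\tau<1$. It is trivial for $\tau\ge1$.

\textbf{Active neurons.} Call neuron $j$ \emph{active} at $\bv$ if $z_j(\bv)>0$. An inactive neuron contributes nothing through $\psi(z_j)$ to the value or to any derivative. If $\norm\bv_\infty\le1.01$, then all $\delta_j\ge-0.01$, and therefore
\begin{equation}\label{eq:active}
\text{neuron $j$ is active at }\bv\quad\Longrightarrow\quad y_0(\bv)>\tfrac34\ \text{ and }\ y_{j-1}(\bv)>\tfrac34.
\end{equation}
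For a fixed such $\bv$, the quantity $y_j(\bv)$ is an average of at least $p_jd/2$ independent centered variables bounded by $1.01$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\Pr[y_j(\bv)>\tfrac34]\le\exp(-p_jd/8).
\end{equation}

\textbf{Part 2.} Fix the coins of the method. We run it in a simulation that does not use $J$ and that reveals the sign vectors block by block. The simulation keeps a counter $T_i$ for each class, initially zero.
\begin{itemize}
\item Once the first query is chosen, reveal $\bs^i_{B_0}$ for all $i$.
\item Once a later query $\bv$ is chosen, check whether exactly one class $i$ has $y_0^i(\bv)>\frac34$. If so, increase $T_i$ by one, and then reveal $\bs^i$ on $B_{T_i}$ if $T_i<q$.
\item Answer each query using $H_{\bs^i}-\gamma$ for class $i$, with the terms $A_j\psi(z^i_j)$ for $j>T_i$ deleted.
\end{itemize}
The answers use only revealed blocks. So, given the past, the unrevealed blocks keep their original distribution.

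Call the simulation \emph{good} if (i) no two sign vectors agree on more than $\frac23$ of $B_0$, and (ii) no query has $y_j^i>\frac34$ for a block that was unrevealed when the query was chosen. By Hoeffding's inequality and \eqref{eq:hoef}, it fails to be good with probability at most
\[
k^2\exp(-d/36)+Tkq\exp(-c_12^{-q}\kappa d/8)\le\eta.
\]

Suppose it is good. At the first query no neuron is active, by (ii) and \eqref{eq:active}. Suppose that neuron $j\le q$ of class $i$ is active at a later query. Then $y_0^i>\frac34$. By (i), $y_0^i+y_0^{i'}\le2.02\cdot\frac23<\frac32$ for every other class $i'$, so this query increases $T_i$. By (ii) and \eqref{eq:active}, block $B_{j-1}$ of class $i$ was already revealed, so $T_i\ge j$ after the increase. Thus every deleted neuron is inactive, and neuron $q$ of class $i$ is inactive as long as $T_i<q$.

By induction on the queries, if the simulation is good and ends with $T_J<q$, it coincides with the run on the true network. At most $\lfloor(T-1)/q\rfloor$ classes end with $T_i\ge q$, and the simulated output lists $a$ classes. Since $J$ is uniform and independent of the simulation, it lies in one of these two sets with probability at most $(a+\lfloor(T-1)/q\rfloor)/k$. Adding $\eta$ proves Part 2.

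\textbf{Part 1.} Use the following simulation instead. Once the queries of round $t\le q$ are chosen, reveal block $B_{t-1}$ of every class, and answer with the neurons $j\ge t$ deleted. Condition (ii) fails with probability at most $\eta$. When it holds, \eqref{eq:active} shows that all neurons $j\ge t$ are inactive in round $t$. This includes neuron $q$, so the simulation coincides with the true run. Its output is independent of $J$, and contains $J$ with probability at most $a/k$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Theorem~\ref{thm:main} bounds the success probability from above, as $\eta\to0$. For the converse, query $\bx_0$ and choose $\min\{k,\lfloor(T-1)/q\rfloor\}$ classes uniformly at random. Compute $S_{q+1}$ for each of them with $q$ further queries. By Theorem~\ref{thm:upper}, the score is positive exactly for class $J$. If $J$ is found, list it. Otherwise list $a$ random classes among those not examined, or all of them if fewer remain. \qed

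\subsection{Proof of Theorem~\ref{thm:barrier}}

\textbf{A base function with a nearly flat face.} Let $\rho=1,\kappa^{2/3},\kappa^{2/3},\kappa$ in rows (a), (b), (c), (d) respectively. Let $c_2$ be a small universal constant. Take a block $B$ of size $pd$ with $c_2\rho\le p\le2c_2\rho$, and let $y(\bv)$ be the average of $\bv$ outside $B$. Put $A=\kappa\sqrt p/16$ in row (b) and $A=\kappa p/512$ otherwise. In every row $A\ge c_2\kappa^e/512$.

Let $\br=0$ in row (a) and $\br=p\one_B$ otherwise. With $A'=\kappa/128$, define
\[
H(\bv)=(1-p)y(\bv)+\inner{\br,\bv}+\one\{\text{row (c)}\}\,A'\psi\big(2y(\bv)-\inner{\br,\bv}/A'\big)-\text{const},
\]
where the constant makes $\max_QH=0$. Since $H$ increases with $y$, the maximum is on the face $\{y=1\}$ of $Q$. On that face $H\ge-\omega$, where $\omega=2p^2$ in rows (b), (d) and $\omega=0$ in rows (a), (c). To see this in row (c), note that $|\inner{\br,\bv}|\le p^2\le A'$. On the face, the argument of $\psi$ is therefore at least $1$, and the neuron cancels $\inner{\br,\bv}$ exactly. In all rows $\omega\le2048c_2A$, so $\omega/A$ is as small as we wish.

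The function $H$ is affine except in row (c). There it is smooth with constant $2A'\big(\frac4{1-p}+\frac{p^3}{A'^2}\big)\le\frac\kappa8+\frac{256p^3}\kappa\le\frac\kappa4$.

Call $G$ a \emph{gadget} if it depends only on $\bv_B$, has $G(0)=0$ and $DG(0)=0$, satisfies $\norm{DG}\le8A/\sqrt p$ on $Q$, and is $(128A/p)$-smooth. For any gadget, $H+G$ is $(\kappa/2)$-linear in row (b) and $(\kappa/2)$-smooth in the other rows. Its gradient at $0$ is $\one_{[d]\setminus B}+\br$, which has norm in $[\frac12,1]$ and is $1$-spread in rows (b)--(d). In row (d), the gradient equals $1$ outside $B$ at every point, and $p\le\kappa$, so $H+G$ is $1$-spread throughout $Q$.

\textbf{Part 1.} Draw a uniform sign vector $\bs$ and an independent uniform $J$. Let $G(\bv)=A\psi(8\inner{\bs_B,\bv}/p-7)$. This is a gadget, since $\norm{\bs_B}/p=1/\sqrt p$. With $\gamma=c\kappa^e$, set $F_i=H-\gamma+\one\{i=J\}G$. Then $\max_QF_i=-\gamma$ for $i\ne J$, while $\max_QF_J\ge A/2-\omega-\gamma\ge\gamma$ for small $c_2$ and $c$.

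Run the method on the network without the gadget. This run is independent of $\bs$ and $J$. By Hoeffding's inequality, some query activates $G$ with probability at most $T\exp(-pd/4)$. If none does, the run coincides with the true one. Its output contains $J$ with probability at most $a/k$.

\textbf{Part 2.} Take a graph and a threshold $M$ from Lemma~\ref{lem:cut}, with $n$ vertices and degrees at most $\Lambda$. Choose $p$ so that $1/p$ is a perfect square, which is possible for small $c_2$ and makes all weights rational. Let $d=n/p$, and identify the vertices with $B$. Set
\[
G(\bv)=\frac A{\Lambda n}\sum_{\text{edges }ll'}\varphi(v_l-v_{l'}),
\]
where $\varphi(z)=\psi(z)+\psi(-z)$ for networks and $\varphi(z)=3z^2/8$ for quadratics. In both cases $\varphi$ is convex, $\varphi(0)=\varphi'(0)=0$ and $\varphi(\pm2)=\frac32$. On $[-2,2]$ we have $|\varphi'|\le\frac32$ and $\varphi''\le2$.

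Each entry of $DG$ on $B$ is at most $3A/(2p)$ in absolute value. The second derivative of $G$ along $\bh$ is at most $\frac{2A}{\Lambda n}\cdot2\Lambda\norm\bh_2^2=\frac{4A}p\norm\bh^2$. So $G$ is a gadget. By convexity, its maximum on $Q$ is attained at a vertex, and equals $\frac{3A}{2\Lambda n}$ times the maximum cut.

Let $F_1=H+G-\frac{3AM}{2\Lambda n}$. If the maximum cut is at least $M+\zeta n$, then $\max_QF_1\ge\frac{3A\zeta}{2\Lambda}-\omega\ge A\zeta/\Lambda$ for small $c_2$. If it is at most $M-\zeta n$, then $\max_QF_1\le-A\zeta/\Lambda$. Finally, $A\zeta/\Lambda\ge c\kappa^e$, and in row (d) the base $H$ is affine. \qed

\subsection{Proof of Theorem~\ref{thm:quad}}

Use the blocks, the parameters and the vector $\br$ from the proof of Theorem~\ref{thm:main}. For $0\le j<q$, once query $j+1$ is chosen, consider the polytope of vectors in $Q$ that are supported on $B_j$ and orthogonal to all queries so far. Let $\bs_j$ be one of its vertices. At most $q$ of its entries on $B_j$ differ from $\pm1$, and we call these \emph{exceptional}.

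Let $m_j=\E_l|s_{j,l}|\in[p_j/2,p_j]$ and $y_j(\bv)=\inner{\bs_j,\bv}/m_j$. Then $|y_j|\le1$ on $Q$ and $y_j(\bh)^2\le2\norm{\bh_{B_j}}^2/p_j$. For $b\in\{0,1\}$ define
\[
F^b(\bv)=-1+\inner{\bs_0+\br,\bv}+\sum_{j=1}^{q-1}C_j\,y_{j-1}(\bv)y_j(\bv)+bA_q\,y_{q-1}(\bv)^2,\qquad C_j=\sum_{i=j}^{q-1}t_ip_i.
\]
At the $t$-th query, $y_j=0$ for all $j\ge t-1$. So the value and gradient there depend only on $\bs_0,\dots,\bs_{t-1}$, and not on $b$. The construction is therefore consistent, and the algorithm gives the same estimate for $F^0$ and $F^1$. The two functions also have the same normalization.

\textbf{Smoothness and spread.} For $1\le i\le q-2$, the assumption on $\kappa$ gives $\frac{t_{i+1}p_{i+1}}{t_ip_i}\le4(\rho_{i+1}/\rho_i)^2\le\frac12$. By \eqref{eq:par}, $C_j\le2t_jp_j\le c_0\kappa\sqrt{p_{j-1}p_j}/36$. The second derivative of $F^b$ along $\bh$ is thus at most $(\frac19+4)c_0\kappa\norm\bh^2$ in absolute value, which gives smoothness. On $Q$ we have $DF^b=\bs_0+\br+\sum_j\theta_j\bs_j$, and the same bound gives $|\theta_0|<\frac12$. Apply \eqref{eq:ramp} to the numbers $|\theta_j|$. For $\kappa\le\tau<\frac12$, the fraction of entries of absolute value at most $\tau$ is at most $\tau+q^2/d\le2\tau$. Larger $\tau$ are trivial.

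\textbf{The maxima.} Let $\bs=\sign\sum_j\bs_j$, so that $y_j(\bs)=1$ for all $j$. For $\bv\in Q$ put $\delta_j=1-y_j(\bv)\ge0$. Treating exceptional entries separately,
\[
\inner{\br,\bv-\bs}\le\sum_{j\ge1}t_jp_j\delta_j+2q^2/d.
\]
Since $(1-y_{j-1})(1+y_j)\ge0$, we have $1-y_{j-1}y_j\ge\delta_j-\delta_{j-1}$. Summing by parts,
\[
\sum_{j\ge1}C_j(1-y_{j-1}y_j)\ge\sum_{j\ge1}t_jp_j\delta_j-C_1\delta_0.
\]
Also $\inner{\bs_0,\bs-\bv}=m_0\delta_0\ge C_1\delta_0$. Together these give $\max_QF^0\le F^0(\bs)+2q^2/d$, whereas $\max_QF^1\ge F^0(\bs)+A_q$. For large $d$, the common estimate errs by at least $A_q/4\ge c\kappa^{e_q}$ on one of the two. \qed

\subsection{Additional Lemmas}

\begin{lemma}\label{lem:real}
An affine function plus a linear combination of $n$ terms $\psi(\text{affine})$ is computed on all of $\reals^d$ by a two-layer network with $n+2$ neurons. With one more hidden layer, we get a network that agrees with it on $Q$, and for which a query anywhere can be answered from one query to the original network in $1.01Q$.
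\end{lemma}
\begin{proof}
We have $\psi(z)=(\sigma(z)-\beta z)/(1-\beta)$. The symmetry of $\psi''$ gives $\sigma(\frac12+z)-\sigma(\frac12-z)=(1+\beta)z$, so two neurons compute the remaining affine part. For the second claim, first apply to each coordinate the function
\[
\chi(t)=t-\psi(100(t-1))/100+\psi(-100(t+1))/100.
\]
It is smooth, equals $t$ on $[-1,1]$, and satisfies $|\chi|\le1.01$. By the chain rule, the derivatives of the composition at $\bv$ are determined by those of the original network at $\chi(\bv)$.
\end{proof}

The last two lemmas collect known results. For items (1), (2) and (4) below see \citet{vershynin}, and for item (3) see \citet{bm}.

\begin{lemma}\label{lem:prob}
Let $Z\in\reals^{m\times d}$ have i.i.d.\ standard Gaussian entries.
\begin{enumerate}
\item (Hoeffding.) The average of $n$ independent centered variables bounded by $b$ exceeds $t>0$ with probability at most $\exp(-nt^2/(2b^2))$.
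\item $\norm Z_{\rm op}\le2(\sqrt m+\sqrt d)$ with probability tending to one as $d\to\infty$.
\item Suppose that products $Z^\top\be$ and $Z\bv$ are revealed for adaptively chosen vectors, spanning $U\subset\reals^m$ and $V\subset\reals^d$ respectively. Conditionally on these products, $\Pi_{U^\perp}Z\Pi_{V^\perp}$ has the law of $\Pi_{U^\perp}\tilde Z\Pi_{V^\perp}$, where $\tilde Z$ is an independent copy of $Z$.
\item (Vapnik--Chervonenkis.) In a fixed dimension, the empirical measure of $d$ i.i.d.\ points converges in probability to their law as $d\to\infty$, uniformly over all slabs.
\end{enumerate}
\end{lemma}

\begin{lemma}[\citet{py,almss}]\label{lem:cut}
There are an integer $\Lambda$ and a constant $\zeta>0$ for which the following is NP-hard. Given a graph with $n$ vertices and degrees at most $\Lambda$, and a rational $M\ge0$, distinguish whether its maximum cut is at least $M+\zeta n$ or at most $M-\zeta n$.
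\end{lemma}

\end{document}
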